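\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\cX}{\mathcal X}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\sech}{sech}

\begin{document}
\title{How many trials does fiducial deconvolution need?\\
Sharp exponents for the Bernstein--von Mises theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cui and Hannig proved a Bernstein--von Mises theorem for the fiducial distribution of a binomial mixing distribution with bounded density, when each of the $n$ observations has more than $n^4\log n$ trials. We show that $\min_i m_i/n\to\infty$ suffices, where $m_i$ are the numbers of trials, and that a constant multiple of $n$ does not. For an $\alpha$-H\"older density, $0<\alpha\le1$, a common number of trials of order $n^{1/(1+\alpha)}$ suffices up to a logarithmic factor, and this exponent is optimal. Below $n^{1/2}$ trials, again up to logarithms, the theorem fails for every continuous mixing distribution. The upper bounds rest on an exact partition representation of the fiducial distribution and a local energy estimate.
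\end{abstract}

\noindent{\bf keywords} Fiducial inference, Bernstein--von Mises theorem, Binomial mixture, Completely random measure

\section{Introduction}

Cui and Hannig \cite{CH} gave a generalized fiducial solution, in the sense of \cite{HILL}, to Efron's deconvolution problem \cite{Efron}. In the binomial case, unobserved probabilities $P_1,\ldots,P_n$ are drawn independently from a distribution function $F$, and one observes $X_i\sim\text{Bin}(m_i,P_i)$. Thus
\[
pr(X_i=x)=\int_0^1\binom{m_i}{x}p^x(1-p)^{m_i-x}\,dF(p),
\]
and the aim is inference on $F$. Their main result \cite[Theorem 3.1]{CH} is a Bernstein--von Mises theorem for the generalized fiducial distribution (GFD). It assumes a bounded density and $n^4(\log n)^{1+\epsilon}/\min_i m_i\to0$. This condition makes the $n$ fiducial intervals for the $P_i$ pairwise disjoint with high probability. Convergence rates outside this regime are listed there as an open problem.

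We know of no later improvement of that theorem. Related fiducial limit theorems treat right-censored data \cite{CH19}, interval-censored data with intervals of length $o(n^{-2})$ \cite{CHK}, and parametric models \cite{BH}. More is known about point estimation. Ye and Bickel \cite{YB} showed that the empirical distribution function of the $X_i/m$ has bias $O(m^{-1/2})$ for bounded densities, an order attained by a step density, and interior bias $O(m^{-1})$ for smooth densities; see also \cite{JW}. Minimax rates for various targets appear in \cite{TKV,VKVK,LK,LHLC}. These results do not describe the GFD, whose conditioning step couples all the observations.

We determine the power of $n$ that the Bernstein--von Mises theorem requires. Under the hypotheses of \cite{CH} it is $1$ rather than $4$. For $\alpha$-H\"older densities and equal $m_i$ it is $1/(1+\alpha)$. No amount of smoothness brings it below $1/2$. The fiducial procedure itself is left unchanged. The main difficulty is the range $m\ll n$, where the fiducial intervals overlap heavily.

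Section~\ref{sec:method} recalls the GFD and gives its partition representation. Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} lists what remains open. The proofs are in the Appendix, apart from two analytic lemmas proved in the Supplementary Material.

\section{Methodology}\label{sec:method}

\subsection{Data generating equation}

We recall the construction in \cite{CH}. Let $G_i(\cdot,p)$ be the $\text{Bin}(m_i,p)$ distribution function. Write $X_i=G_i^{-1}(U_i,P_i)$ and $P_i=F^{-1}(W_i)$ with independent uniform $U_i,W_i$. For $(U^\star,W^\star)\in(0,1)^{2n}$ put
\[
L_i=\sup\{p:G_i(X_i-1,p)\ge U_i^\star\},\qquad R_i=\sup\{p:G_i(X_i,p)\ge U_i^\star\},
\]
with $L_i=0$ if $X_i=0$. Call $(U^\star,W^\star)$ \emph{feasible} if $R_i\le L_j$ implies $W_i^\star<W_j^\star$. The GFD draws a point uniformly from the feasible set and returns the bounds
\[
F^L(t)=\max\{W_i^\star:R_i\le t\},\qquad F^U(t)=\min\{W_i^\star:t<L_i\},
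\]
where $\max\emptyset=0$ and $\min\emptyset=1$. We write $pr^\star$ for fiducial probability given the data, and $pr$ for the joint law of the $P_i$, the data and the fiducial draw.

Let $\ell_i(r)=\binom{m_i}{X_i}r^{X_i}(1-r)^{m_i-X_i}$. For an unconstrained uniform $U_i^\star$, the event $L_i<r\le R_i$ has probability $\ell_i(r)$. Moreover $R_i$ has density $(m_i-X_i)\ell_i(r)/(1-r)$ if $X_i<m_i$, and $R_i=1$ otherwise.

\subsection{A partition representation of the GFD}

For $B\subset\{1,\ldots,n\}$ let $M_B=\sum_{i\in B}m_i$ and $S_B=\sum_{i\in B}X_i$. For an index set $A$, define a measure $\Gamma_A$ on vectors $(\theta_i)_{i\in A}$ by
\begin{equation}\label{eq:Gamma}
\Gamma_A=\sum_{\mathcal B}\prod_{B\in\mathcal B}\Big\{(|B|-1)!\,(M_B+1)\prod_{i\in B}\ell_i(r_B)\,dr_B\Big\}.
\end{equation}
The sum is over the partitions $\mathcal B$ of $A$, and $\theta_i=r_B\in[0,1]$ for $i\in B$. Let $Z_A$ be the total mass. We drop the subscript when $A=\{1,\ldots,n\}$. Let $W_{(1)},\ldots,W_{(n)}$ be the order statistics of $W^\star$, with $W_{(0)}=0$ and $W_{(n+1)}=1$.

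\begin{lemma}\label{lem:rep}
The feasible set has volume $Z/n!$. Given the data, the $W_{(k)}$ are uniform order statistics. One can construct vectors $\theta\sim\Gamma/Z$ and $\zeta$, independent of them, such that
\[
F^L(t)=W_{(K(t))},\qquad K(t)=\#\{i:\zeta_i\le t\},\qquad \zeta_i\ge\theta_i,
\]
and $pr^\star\{\max_i(\zeta_i-\theta_i)>2\log n/\min_i m_i\}\le1/n$.
\end{lemma}

For equal numbers of trials, $\Gamma/Z$ is a Bayesian posterior. Write $b_x(r)=\binom mx r^x(1-r)^{m-x}$. For a signed measure $\xi$, write $\xi(\psi)=\int\psi\,d\xi$ and $\xi_x=\xi(b_x)$, and let $|\xi|$ be its total variation norm. Let $\Pi$ be the law of $\mu=\sum_ja_j\delta_{r_j}$, where $(a_j,r_j)$ is a Poisson process on $(0,\infty)\times[0,1]$ with intensity $(m+a^{-1})e^{-a}\,da\,dr$.

\begin{lemma}\label{lem:bayes}
Suppose $m_i\equiv m$. Draw $\mu$ from $Q(d\mu)=Z^{-1}\prod_i\mu_{X_i}\,\Pi(d\mu)$, and given $\mu$ draw the $\theta_i$ independently from $b_{X_i}(r)\mu(dr)/\mu_{X_i}$. Then $\theta\sim\Gamma/Z$. Moreover, $E_Q|\mu|\le2n+m+1$ and $Q(\mu_{X_i}\le\epsilon)\le\epsilon$ for all $\epsilon>0$.
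\end{lemma}

\section{Theoretical results}\label{sec:theory}

For $0<\alpha\le1$ and $H>0$, let $\mathcal F(\alpha,H)$ be the set of probability densities on $[0,1]$ with $|f(r)-f(s)|\le H|r-s|^\alpha$. The densities may vanish. The $m_i$ are deterministic and may depend on $n$.

\begin{assumption}\label{as:1}
$F$ has a bounded density and $\min_i m_i/n\to\infty$.
\end{assumption}

\begin{assumption}\label{as:2}
$F$ has a density in $\mathcal F(\alpha,H)$, and $m_i\equiv m\ge n^{1/(1+\alpha)}(\log n)^{49}$.
\end{assumption}

Let $\widehat F_n$ be the empirical distribution function of the unobserved $P_i$. Let $B_F$ be the centered Gaussian process with covariance $F(s\wedge t)-F(s)F(t)$.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:1} or Assumption~\ref{as:2},
\begin{equation}\label{eq:bvm}
n^{1/2}\{F^L(\cdot)-\widehat F_n(\cdot)\}\to B_F(\cdot)
\end{equation}
in distribution on $\mathcal D[0,1]$ in probability. The same holds for $F^U$.
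\end{theorem}

As in \cite{CH}, this means that the L\'evy--Prokhorov distance between the fiducial law of the left side and the law of $B_F$ tends to zero in probability. If $0<F(t)<1$, the fiducial $\tau$-quantiles of $F^L(t)$ and $F^U(t)$ therefore equal $\widehat F_n(t)+z_\tau[F(t)\{1-F(t)\}/n]^{1/2}+o_p(n^{-1/2})$, where $z_\tau$ is the normal quantile. Hence both the mixture and the conservative intervals of \cite{CH} have asymptotically exact coverage.

Theorem~\ref{thm:main} follows from a quantitative comparison with the oracle fiducial distribution $\widetilde F(t)=W_{(n\widehat F_n(t))}$. Put $\rho_n=\|F^L-\widetilde F\|_\infty+\|F^U-\widetilde F\|_\infty$.

\begin{theorem}\label{thm:rate}
{\rm(a)} If $F$ has a bounded density and $\min_i m_i\ge m\ge c_0n$ for a fixed $c_0>0$, then $\rho_n=O_p(m^{-1/2}+n^{-3/4})$.

{\rm(b)} If $F$ has a density in $\mathcal F(\alpha,H)$ and $m_i\equiv m$, then for every sequence $m\ge1$,
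\[
\rho_n=O_p\{(\log n)^{24}\delta_n\},\qquad \delta_n=m^{-(1+\alpha)/2}+n^{-1/4}(m\wedge n)^{-1/2}.
\]
\end{theorem}

The powers of $n$ in the two assumptions cannot be lowered.

\begin{theorem}\label{thm:lower}
Let $\bar m=\max_i m_i$.

{\rm(a)} If $F$ is uniform on $[0,1/2]$ and $m_i\equiv m$ with $m/n$ bounded away from $0$ and $\infty$, then \eqref{eq:bvm} fails.

{\rm(b)} If $\bar m=o\{n^{1/(1+\alpha)}/(\log n)^4\}$, then \eqref{eq:bvm} fails for some fixed density in $\mathcal F(\alpha,H)$.

{\rm(c)} For every continuous $F$ and every $\varepsilon_n=o\{n^{-1/4}\bar m^{-1/2}/(\log n)^2\}$,
\[
pr(\|F^L-F\|_\infty\le\varepsilon_n)\to0.
\]
In particular, if $\bar m=o\{n^{1/2}/(\log n)^4\}$, then \eqref{eq:bvm} fails for every continuous $F$.
\end{theorem}

\begin{remark}
Since $2n^{-1/4}m^{-1/2}\le n^{-1/2}+m^{-1}$, Theorem~\ref{thm:rate}(b) shows that the GFD contracts to $F$ in supremum norm at rate $n^{-1/2}+m^{-(1+\alpha)/2}$, up to powers of $\log n$, for every $m$. For H\"older densities and equal $m_i$, this answers the question in \cite{CH} about rates slower than $n^{-1/2}$.
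\end{remark}

\begin{remark}
To prove Theorem~\ref{thm:rate}(b) we show that, near any given point, a draw from $Q$ almost minimizes a convex energy. This strategy is modeled on local laws for Coulomb gases \cite{AS}. Cutoff functions on a polylogarithmic scale, combined with local entropy bounds, have been used for the nonparametric maximum likelihood estimator in \cite{Local}. Lemma~\ref{lem:pos} plays a role similar to the regret--Hellinger inequality of \cite{JZ}. Lemma~\ref{lem:bayes} uses standard Poisson partition calculus \cite{James}. In Theorem~\ref{thm:lower}, part (a) uses a step density as in \cite{YB}, and part (b) is a standard moment matching argument, cf.\ \cite{TKV,VKVK}.
\end{remark}

\section{Discussion}\label{sec:disc}

The two terms of $\delta_n$ have different origins. The first reflects the limited resolution of binomial data. The second, for $m\le n$, reflects the fact that $F^L$ has only $O_p\{(nm)^{1/2}\}$ jumps, whose individual sizes the likelihood cannot determine. The following problems remain open.
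\begin{enumerate}
\item Theorem~\ref{thm:rate}(b) is proved only for equal $m_i$, because it uses Lemma~\ref{lem:bayes}. An extension to unequal $m_i$ would be useful.
\item We have not optimized the logarithmic factors, and the exact threshold in the H\"older case is unknown.
\item Theorem~\ref{thm:lower}(c) does not preclude conservative coverage below $n^{1/2}$ trials, which the simulations in \cite{CH} suggest.
\end{enumerate}

\appendix
\begin{center}{\LARGE\bf Appendix}\end{center}

Throughout, $n$ is large and $D=\lceil(\log n)^2\rceil$. Constants $c,C>0$ do not depend on $n$, the $m_i$ or the point $t$. A quantity is \emph{negligible} if it is bounded by $Ce^{-cD}$. It remains so after multiplication by a fixed power of $n$. For an interval $J$ of length $h$ with left endpoint $a$, define the vector of local moments
\[
T_J\xi=\Big(\int_J\{(r-a)/h\}^j\,\xi(dr)\Big)_{j=0}^D .
\]
We identify densities and distribution functions with their measures.

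\section{Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:rep}]
Feasibility involves $W^\star$ only through its ranks. So the $W_{(k)}$ are uniform order statistics, independent of $U^\star$ and the ranks. The law of the latter pair is proportional to Lebesgue times counting measure on the feasible set, whose mass is $n!$ times the feasible volume.

Put $\zeta_i=\min\{R_j:W_j^\star\ge W_i^\star\}$. This is nondecreasing in the rank of $i$, so $F^L(t)=W_{(K(t))}$. Feasibility says that $L_i<\zeta_i$ for all $i$. Group the indices into blocks by the value of $\zeta_i$. Up to null sets, a block $B$ with value $r<1$ consists of a highest ranked member $j$ with $R_j=r$, and other members, in any order, with $L_i<r<R_i$. Blocks are ranked by their values and are otherwise unconstrained. Summing over $j$ and the orders, $B$ has weight
\[
(|B|-1)!\,\frac{M_B-S_B}{1-r}\prod_{i\in B}\ell_i(r)\,dr .
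\]
The block with value $1$, if any, has $X_i=m_i$ for all its members and weight $|B|!$. By the cycle decomposition of permutations, we may split it into any number of blocks $B'$ with value $1$, each of weight $(|B'|-1)!$.

In both cases a block has total weight $(|B|-1)!\binom{M_B}{S_B}^{-1}\prod_{i\in B}\binom{m_i}{X_i}$, the same as in \eqref{eq:Gamma}. This proves the volume formula and shows that the two partitions have the same law. Given the partition, the block values are independent. They are $\text{Beta}(S_B+1,M_B-S_B)$ for $\zeta$, read as $1$ if $S_B=M_B$, and $\text{Beta}(S_B+1,M_B-S_B+1)$ for $\theta$. Realize them as the $(S_B+1)$th smallest among the first $M_B$, respectively all, of $M_B+1$ uniform variables. Their difference is nonnegative and at most one spacing, so it exceeds $s$ with probability at most $e^{-M_Bs}$. A union bound completes the proof.
\end{proof}

The index $i$ either forms its own block or joins the block $B(j)$ of another index $j$. Hence $\Gamma_A$ is $\Gamma_{A\setminus i}$ times the kernel
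\begin{equation}\label{eq:insert}
(m_i+1)\ell_i(\theta_i)\,d\theta_i+\sum_{j\in A\setminus i}\Big(1+\frac{m_i}{M_{B(j)}+1}\Big)\ell_i(\theta_j)\,\delta_{\theta_j}(d\theta_i).
\end{equation}
The first term has mass one, so $Z_A\ge Z_{A\setminus i}$.

\begin{proof}[Proof of Lemma~\ref{lem:bayes}]
By the Poisson moment formula, $E_\Pi\prod_i\mu(d\theta_i)$ is a sum over partitions, in which a block of size $j$ has a uniform location and weight
\[
c_j=\int_0^\infty a^j(m+a^{-1})e^{-a}\,da=(j-1)!\,(mj+1).
\]
Multiplying by $\prod_i\ell_i(\theta_i)$ gives \eqref{eq:Gamma}. An extra factor $|\mu|$ multiplies the weight of $\mathcal B$ by $c_1+\sum_Bc_{|B|+1}/c_{|B|}\le m+1+2n$. Finally, $Q(\mu_{X_i}\le\epsilon)\le\epsilon Z_{\{1,\ldots,n\}\setminus i}/Z\le\epsilon$.
\end{proof}

\begin{lemma}\label{lem:reduce}
Let $F$ have a bounded density, let $\min_im_i\ge m$, and put $\Delta=\sup_t|\#\{i:\theta_i\le t\}-n\widehat F_n(t)|$. Let $\Delta'$ be the same quantity for the reflected sample $(1-P_i,m_i-X_i)$. With probability tending to one,
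\[
\rho_n\le C\{(\Delta+\Delta')/n+\log n/(m\wedge n)\}.
\]
\end{lemma}

\begin{proof}
By Chernoff's bound, two events hold with probability tending to one. Every interval of length $2\log n/m$ contains at most $C(1+n/m)\log n$ of the $P_i$. Also, $W_{(k)}-W_{(j)}\le C(k-j+\log n)/n$ for all $j\le k$. Lemma~\ref{lem:rep} then gives the bound for $F^L$. The reflection $(X_i,U_i^\star,W_i^\star)\mapsto(m_i-X_i,1-U_i^\star,1-W_i^\star)$ preserves feasibility. It gives $F^U(t)=W_{(n+1-K'((1-t)-))}$, where $K'$ is the reflected version of $K$. The same argument therefore applies to $F^U$.
\end{proof}

The hypotheses of Theorem~\ref{thm:rate} are invariant under reflection, so we need only bound $\Delta$.

\begin{lemma}\label{lem:kernel}
{\rm(a)} Let $p=x/m$, and let $s$ lie in the closed interval between $p$ and $r$. Then
\[
b_x(r)\le\frac{C}{\{1+mp(1-p)\}^{1/2}}\exp\Big[-\frac{m(r-p)^2}{2\{s(1-s)+|r-p|\}}\Big].
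\]
{\rm(b)} Let $J$ have length $h$ and left endpoint $a$, and suppose $r(1-r)\ge mh^2/2$ for $|r-a|\le2h$. Every signed measure $\xi$ on $J$ satisfies
\[
\textstyle\sum_x|\xi_x|\le C(\|T_J\xi\|_\infty+2^{-D}|\xi|).
\]
\end{lemma}

\begin{proof}
For (a), bound $b_x(p)$ by Stirling's formula. Then use
\[
\log\frac{b_x(p)}{b_x(r)}=m\int_p^r\frac{y-p}{y(1-y)}\,dy
\]
and $y(1-y)\le s(1-s)+|r-p|$. For (b), if $z=r+\mathrm iy$ and $|z-a|\le2h$, then
\[
\textstyle\sum_x|b_x(z)|=(|z|+|1-z|)^m\le\exp[my^2/\{2r(1-r)\}]\le e^4.
\]
By Cauchy's formula, the coefficients of $\{(r-a)/h\}^j$ in the $b_x$ have absolute sum at most $e^42^{-j}$. Integrate the expansions against $\xi$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:main} and \ref{thm:rate}}

\subsection{Proof of Theorem~\ref{thm:main}}

Under either assumption, Theorem~\ref{thm:rate} gives $n^{1/2}\rho_n\to0$ in probability. Now $n^{1/2}(\widetilde F-\widehat F_n)=\mathbb B_n\circ\widehat F_n$, where $\mathbb B_n(s)=n^{1/2}(W_{(\lfloor ns\rfloor)}-\lfloor ns\rfloor/n)$. The uniform quantile process $\mathbb B_n$ is independent of the $(P_i,X_i)$ and converges weakly to a Brownian bridge. Since $\|\widehat F_n-F\|_\infty\to0$, the theorem follows. \qed

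\subsection{Proof of Theorem~\ref{thm:rate}(a)}

We may replace $m$ by $m\wedge n^{3/2}$. Put $h=m^{-1/2}$ and $\hat p_i=X_i/m_i$, so that $nh\ge n^{1/4}$.

We have $pr(X_i=x)\le C/m_i$. By Hoeffding's inequality, $P_i$ and $\hat p_i$ lie on different sides of $t$ with probability at most $C\int e^{-2m(r-t)^2}dr\le Ch$. Apply Chernoff's bound and a union bound over $h\mathbb Z\cap[0,1]$. With probability tending to one, every interval of length $h$ contains at most $Cnh$ of the $\hat p_i$ and of the $P_i$, and
\begin{equation}\label{eq:naive}
\sup_t|\#\{i:\hat p_i\le t\}-n\widehat F_n(t)|\le Cnh.
\end{equation}
Fix such data.

Let $z=m_i|r-\hat p_i|$ and $\sigma_i^2=1+m_i\hat p_i(1-\hat p_i)\le4m_i$. Lemma~\ref{lem:kernel}(a) gives $\ell_i(r)\le C\sigma_i^{-1}e^{-z/(4\sigma_i)}\le Cz^{-1}e^{-z/(8\sigma_i)}$. Hence
\[
m_i\ell_i(r)\le Ch^{-1}e^{-|r-\hat p_i|/(16h)}\quad\text{for }|r-\hat p_i|\ge h.
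\]
Let $Y$ be the largest number of $\theta_j$ in an interval of length $h$. The coefficients in the sum in \eqref{eq:insert} are at most $2m_i/m$. So if $Y\le y\sqrt m$, where $y\ge1$, that kernel gives mass at most $C_0ye^{-u/16}$ to $\{|\theta_i-\hat p_i|\ge uh\}$ for all $u\ge1$. Here $C_0\ge2$ is a constant. Deleting an index increases neither $Y$ nor $Z_A$. Deleting the indices of any set $A$ one at a time therefore yields, for $u_i\ge1$,
\begin{equation}\label{eq:product}
pr^\star\{Y\le y\sqrt m,\ |\theta_i-\hat p_i|\ge u_ih\text{ for all }i\in A\}\le\prod_{i\in A}C_0ye^{-u_i/16}.
\end{equation}

Let $\chi_t=\#\{i:I[\theta_i\le t]\ne I[\hat p_i\le t]\}$ and $u_i=|\hat p_i-t|/h$. At most $Cnh\log(2y)$ indices have $u_i<16\log(C_0y)$. Over the other indices, $\sum_iC_0ye^{-u_i/16}\le Cnh$. By \eqref{eq:product}, the probability that $Y\le y\sqrt m$ and at least $k$ of these other indices contribute to $\chi_t$ is at most $(Cnh)^k/k!$. Thus
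\[
pr^\star\{Y\le y\sqrt m,\ \chi_t>Cnh\log(2y)\}\le e^{-nh}.
\]

With probability tending to one, none of these events occurs for $t\in h\mathbb Z\cap[0,1]$ and $y\in\{1,2,4,\ldots\}$, $y\le2n$. Take the least such $y$ with $Y\le y\sqrt m$. If $y>1$, then
\[
y\sqrt m/2<Y\le Cnh+2\max_{t\in h\mathbb Z}\chi_t\le Cc_0^{-1}\sqrt m\log(2y).
\]
So $y$ is bounded by a constant $y_0$, and $\max_{t\in h\mathbb Z}\chi_t\le Cnh$. Together with \eqref{eq:naive} and monotonicity, this gives $\Delta\le Cnh$. Apply Lemma~\ref{lem:reduce}. \qed

\subsection{Proof of Theorem~\ref{thm:rate}(b)}\label{sec:smooth}

By part (a) we may assume $m\le n^{3/2}$. Generate $\theta$ as in Lemma~\ref{lem:bayes}. By that lemma the event
\[
\cG=\{|\mu|\le n^2,\ \textstyle\min_i\mu_{X_i}\ge n^{-2}\}
\]
has probability tending to one. Fix $t\in[0,1]$. We show that on $\cG$, outside an event of probability at most $Cn^{-2}$,
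\begin{equation}\label{eq:goal}
\Big|\sum_i(I[\theta_i\le t]-I[P_i\le t])\Big|\le CD^{12}n\delta_n .
\end{equation}
With probability tending to one, each interval of length $1/n$ contains at most $D$ of the $P_i$. A union bound over $t=j/n$ then gives $\Delta\le CD^{12}n\delta_n$, and Lemma~\ref{lem:reduce} finishes the proof.

\medskip\noindent{\bf Step 1: localization.}
Put
\[
\sigma=\{mt(1-t)\}^{1/2},\qquad h=\sigma/m,\qquad \cX_0=\{x:|x-mt|\le D(\sigma+1)\}.
\]
By Lemma~\ref{lem:kernel}(a), $b_x(r)$ is negligible if $x\notin\cX_0$ and $t$ lies between $r$ and $x/m$. Hence on $\cG$, except with negligible probability, only indices with $X_i\in\cX_0$ contribute to \eqref{eq:goal}. Since $F_x\le C/m$, their number is at most $CD\{1+n(\sigma+1)/m\}$, except with negligible probability. This proves \eqref{eq:goal} when $\sigma<D^7$.

From now on $\sigma\ge D^7$. Cut the window $\Omega=(t-D^6h,t+D^6h]$ into $2D^6$ half-open cells $J$ of length $h$, so that $t$ is an endpoint. Put
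\[
\cX=\{x:|x/m-t|\le D^6h/2\}.
\]
As $t(1-t)=\sigma h$, we have $r(1-r)=t(1-t)\{1+O(1/D)\}$ for $|r-t|\le3D^6h$. So Lemma~\ref{lem:kernel}(b) applies to every cell, and
\begin{equation}\label{eq:tail}
b_x(r)\text{ is negligible if }|r-x/m|\ge Dh/2\text{ and $r$ or $x/m$ lies in }\Omega.
\end{equation}

\medskip\noindent{\bf Step 2: a draw from $Q$ almost minimizes an energy.}
Let $\lambda_J$ be the uniform probability on $J$, and let $\lambda=\sum_J\lambda_J$. Lemma~\ref{lem:cell}(a) provides a positive density $g$ on $\Omega$ with $T_Jg=T_J(\mu+\lambda)$ for each cell. Let $\hat\mu$ equal $\mu$ off $\Omega$ and have density $g$ on $\Omega$. On $\cG$, the difference $\hat\mu_x-\mu_x-\lambda_x$ is negligible. For $x\in\cX$, $\lambda_x$ differs negligibly from $1/\{h(m+1)\}$. Thus $\hat\mu_x\ge n^{-2}/2$ for all $x\in\cX\cup\{X_1,\ldots,X_n\}$.

Call $\nu$ a \emph{competitor} if it equals $\mu$ off $\Omega$, has a density on $\Omega$, and satisfies $\nu\ge\hat\mu/2$ and $|\nu|\le n^3$. Define
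\[
\cH(\nu)=|\nu|-\sum_i\log\nu_{X_i},\qquad
\cE(\nu)=\cH(\nu)-2\sqrt m\int_\Omega(d\nu/dr)^{1/2}dr .
\]
We claim that on $\cG$, outside an event of probability at most $n^{-2}$,
\begin{equation}\label{eq:quasi}
\cE(\hat\mu)\le\cE(\nu)+CD^8\quad\text{for every competitor }\nu.
\end{equation}

Condition on the data and on $\mu$ off $\Omega$. Since $\Pi$ has independent increments, the conditional law of $\mu$ is $\mathcal Z^{-1}e^{-\cH}\prod_JdV_J$, with $V_J$ as in Lemma~\ref{lem:cell} and a normalizing constant $\mathcal Z$. On $\cG$ we have $\cH(\hat\mu)\le\cH(\mu)+2D^6+1$. By Lemma~\ref{lem:cell}(a), the conditional expectation of $I_{\cG}\mathcal Ze^{\cE(\hat\mu)}$ is therefore at most $e^{CD^8}$. Markov's inequality gives $\cE(\hat\mu)\le-\log\mathcal Z+CD^8$ with the required probability.

Next let $\nu$ be a competitor. If $\mu'$ agrees with $\nu$ off $\Omega$ and all its cell moments are within $e^{-D}$ of those of $\nu$, then $\cH(\mu')\le\cH(\nu)+1$ by Lemma~\ref{lem:kernel}(b). Lemma~\ref{lem:cell}(b) now gives $\mathcal Z\ge\exp\{-\cE(\nu)-CD^8\}$. This proves \eqref{eq:quasi}.

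\medskip\noindent{\bf Step 3: sampling error.}
Consider all functions $\psi(x)=I[x\in\cX]\log(\nu'_x/\nu_x)$, where $\nu,\nu'$ are positive measures of mass at most $n^3$ with $\nu_x,\nu'_x\ge n^{-3}$ and $\nu'_x\le2\nu_x$ on $\cX$. By \eqref{eq:tail} and Lemma~\ref{lem:kernel}(b), knowing the cell moments of $\nu$ and $\nu'$ to within $e^{-D}$ determines $\psi$ up to a negligible error. There are $O(D^7)$ such moments, so the class has a uniform $1/n$-net of size $e^{CD^8}$.

For fixed $\psi$ we have $E\exp\sum_i\psi(X_i)\le\exp\{n\sum_xF_x(e^{\psi(x)}-1)\}$. By Markov's inequality and a union bound, with probability at least $1-n^{-2}$,
\begin{equation}\label{eq:net}
\sum_i\psi(X_i)\le n\sum_xF_x(e^{\psi(x)}-1)+CD^8\quad\text{for all }\psi\text{ in the class}.
\end{equation}

\medskip\noindent{\bf Step 4: choice of the competitor.}
Let $f$ be the density of $F$. Put
\[
f_*=\sup_\Omega f+m^{-\alpha/2},\qquad\phi=nf_*,\qquad\epsilon=\sup_\Omega|f/f_*-1|.
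\]
Then $\phi\le Cn$, $\epsilon\le1$ and $\phi\epsilon\le CD^6nm^{-\alpha/2}$. Let $\gamma$ solve $\gamma-\sqrt{m\gamma}=\phi$, so that $\phi\le\gamma\le2\phi+m$. Put $\beta=\phi/\gamma=1-\sqrt{m/\gamma}$ and $\nu^0=(n/\beta)F$. The measure $\nu^0$ has density $\gamma f/f_*$ and mass at most $3n^{9/4}$.

Let $\Phi(y)=(\sqrt y-1)^2$. Up to a constant common to all competitors,
\[
\cE(\nu)=\mathcal L(\nu)+\sqrt{m\gamma}\int_\Omega\Phi\Big(\frac1\gamma\frac{d\nu}{dr}\Big)dr,\qquad
\mathcal L(\nu)=\beta|\nu|-\sum_i\log\nu_{X_i}.
\]
Define
\begin{equation}\label{eq:v}
v(r)=I[r\in\Omega]\,\sech\{\sigma D^{-5}(\logit r-\logit t)\},\qquad w=\frac v{1+v}\le\frac12 .
\end{equation}
Take the competitor $\nu=(1-w)\hat\mu+w\nu^0$, and put $\xi=\nu-\nu^0$. Then $\hat\mu-\nu=v\xi$ and $|\xi|\le n^3$. Since $\sum_xb_x=1$,
\[
\mathcal L(\nu)-\mathcal L(\hat\mu)=-\beta\sum_x(v\xi)_x+\sum_i\log\{1+(v\xi)_{X_i}/\nu_{X_i}\}.
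\]
The function $v$ is negligible for $|r-t|\ge D^6h/4$. By \eqref{eq:tail}, the terms with $x$ or $X_i$ outside $\cX$ are thus negligible. Apply \eqref{eq:net} with $\nu'=\hat\mu$, use $nF_x=\beta\nu_x^0$, and then apply Lemma~\ref{lem:pos}:
\[
\mathcal L(\nu)-\mathcal L(\hat\mu)\le-\beta\sum_{x\in\cX}\frac{(v\xi)_x\,\xi_x}{\nu_x}+CD^8\le CD^8 .
\]
By \eqref{eq:quasi} and the convexity of $\Phi$,
\[
\int w\,\Phi(g/\gamma)\le CD^8(m\gamma)^{-1/2}+\int w\,\Phi(f/f_*).
\]
On $\Omega_0=(t-3Dh,t+3Dh]$ we have $w\ge1/3$. Hence
\[
\int_{\Omega_0}\Phi(g/\gamma)\le C\{D^8(m\phi)^{-1/2}+D^6h\epsilon^2\}.
\]
Now use $|y-1|\le\Phi(y)+2\Phi(y)^{1/2}$, the Cauchy--Schwarz inequality and $h\le m^{-1/2}$ to get
\begin{align}
\phi\int_{\Omega_0}\Big|\frac g\gamma-\frac f{f_*}\Big|
&\le C\{D^8(\phi/m)^{1/2}+D^{9/2}\phi^{3/4}h^{1/2}m^{-1/4}+D^6h\phi\epsilon\}\notag\\
&\le CD^{12}n\delta_n.\label{eq:L1}
\end{align}

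\medskip\noindent{\bf Step 5: return to the counts.}
Let $b_x^-=b_xI_{[0,t]}$ and $b_x^+=b_x-b_x^-$. Put $p_x=\mu(b_x^-)/\mu_x$, $p_x^0=F(b_x^-)/F_x$ and $N_x=\#\{i:X_i=x\}$. The sum in \eqref{eq:goal}, restricted to $X_i\in\cX_0$, equals
\begin{align*}
&\sum_{i:X_i\in\cX_0}(I[\theta_i\le t]-p_{X_i})-\sum_{i:X_i\in\cX_0}(I[P_i\le t]-p^0_{X_i})\\
&\qquad+\sum_{x\in\cX_0}(N_x-nF_x)(p_x-p_x^0)+\sum_{x\in\cX_0}nF_x(p_x-p_x^0).
\end{align*}
Except with negligible probability, each of the first three sums is at most $CD\{(nh)^{1/2}+1\}\le CDn\delta_n$ in absolute value. For the first two this is Hoeffding's inequality, given $(X,\mu)$ and given $X$ respectively. For the third, $p_x$ and $p_x^0$ are nonincreasing in $x$ by the monotone likelihood ratio property. Summation by parts reduces it to the partial sums of $N_x-nF_x$ over $\cX_0$, and Bernstein's inequality applies to these.

For the fourth sum, note that
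\[
nF_x(p_x-p_x^0)=\beta\{(1-p_x)(\mu-\nu^0)(b_x^-)-p_x(\mu-\nu^0)(b_x^+)\}.
\]
Up to negligible errors, we may restrict both integrals to $\Omega_0$ by \eqref{eq:tail}. Since $t$ is a cell endpoint, Lemma~\ref{lem:kernel}(b) then allows us to replace $\mu$ by $\hat\mu-\lambda$. The fourth sum is therefore bounded by the left side of \eqref{eq:L1} plus $6D+1$. This proves \eqref{eq:goal}. \qed

\section{Proof of Theorem~\ref{thm:lower}}

\noindent{\bf Part (a).}
Use the notation of the proof of Theorem~\ref{thm:rate}(a), where $Y\le y_0\sqrt m$ with probability tending to one. Fix $u\ge1$ with $C_0y_0e^{-u/16}\le1/4$, and let $A=\{i:\hat p_i\ge1/2+uh\}$. The central limit theorem for $P_i\in[1/2-h,1/2]$ gives $pr(i\in A)\ge ch$. So $|A|\ge c\sqrt n$ with probability tending to one.

By \eqref{eq:product} for single indices and Markov's inequality, with probability at least $1/2-o(1)$, at least half of the $i\in A$ have $\zeta_i\ge\theta_i>1/2$. Then $K(1/2)\le n-c\sqrt n/2$. Hence $n^{1/2}\{1-F^L(1/2)\}\ge c/4$ with probability at least $1/2-o(1)$. But $\widehat F_n(1/2)=1$ and $B_F(1/2)=0$.

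\medskip\noindent{\bf Part (b).}
Cut $J=[1/2,1/2+\bar m^{-1/2}/10]$ into $D+2$ intervals of equal length $s$, and place a symmetric tent function of height $s^\alpha$ on each. Some linear combination $\psi_n$ of the tents, with largest absolute coefficient one, has $T_J\psi_n=0$. Its H\"older constant is at most $2$, and
\[
n^{1/2}\sup_t\Big|\int_0^t\psi_n\Big|\ge n^{1/2}s^{1+\alpha}/4\to\infty .
\]
By Lemma~\ref{lem:kernel}(b), adding a fixed multiple of $\psi_n$ to a density changes the law of the data negligibly in total variation.

Suppose \eqref{eq:bvm} holds throughout $\mathcal F(\alpha,H)$. This class is complete in the supremum norm, and it is then the union of the closed sets
\[
\mathcal C_M=\{f:pr_f(n^{1/2}\|F^L-F\|_\infty\le M)\ge2/3\text{ for all }n\},\qquad M\in\mathbb N.
\]
By Baire's theorem, some $\mathcal C_M$ has a relative interior point $f$. For a small $\eta>0$ and all large $n$, it contains both $f_0=(1-\eta)f+\eta$ and $f_0+\eta H\psi_n/2$. For large $n$ the two corresponding events are disjoint, while the two laws of $F^L$ differ by $o(1)$ in total variation. This is a contradiction.

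\medskip\noindent{\bf Part (c).}
Call $j$ a \emph{leader} if $R_i>R_j$ whenever $W_i^\star>W_j^\star$, and let $\Lambda$ be the set of leaders. Then $F^L$ jumps exactly at the points $r_j=R_j$, $j\in\Lambda$, by amounts $a_j$ with $\sum a_j<1$. Given these, the only constraint on a non-leader $i$ is $F^L(L_i)<W_i^\star\le F^L(R_i)$, which defines a region of area $\int\ell_i\,dF^L$. So, given the data, $\Lambda$ and the $r_j$, the jumps have density proportional to
\begin{equation}\label{eq:jumps}
\prod_{i\notin\Lambda}\ \sum_{j\in\Lambda}a_j\ell_i(r_j)\quad\text{on }\{a_j>0,\ \textstyle\sum a_j<1\}.
\end{equation}

We need two preliminary bounds. First, $pr(X=x)$ is at most the feasible volume for the data vector $x$, because every $(u,w)$ that generates $x$ under $F$ is feasible. So $pr(|\Lambda|=k)$ is at most the sum over $x$ of the volume of feasible points with $k$ leaders. Each factor in \eqref{eq:jumps} sums over $x_i$ to at most one, and the simplex has volume $1/k!$. Hence
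\[
pr(|\Lambda|=k)\le\binom nk\frac{(\bar m+1)^k}{k!}\le\Big(\frac{2e^2n\bar m}{k^2}\Big)^k .
\]
Thus $|\Lambda|\le5(n\bar m)^{1/2}$ with probability tending to one.

Second, by Lemma~\ref{lem:rep} and $Z_A\ge Z_{A\setminus i}$, deleting one observation multiplies the feasible volume by at most $n$. Deleting a non-leader leaves $F^L$ unchanged. Therefore $pr^\star(i\notin\Lambda,\int\ell_i\,dF^L<n^{-3})\le n^{-2}$.

It now suffices to show that the event
\[
\mathcal A=\Big\{\|F^L-F\|_\infty\le\varepsilon_n,\ \int\ell_i\,dF^L\ge n^{-3}\text{ for all }i\notin\Lambda\Big\}
\]
has uniformly small probability under \eqref{eq:jumps} when $|\Lambda|\le5(n\bar m)^{1/2}$.

Choose $\eta>0$ with $F(1-\eta)-F(\eta)\ge1/2$, and cut $(\eta,1-\eta]$ into $N=\lceil4\bar m^{1/2}/\eta\rceil$ equal cells. The cells with $F$-mass at least $1/(4N)$ have total mass at least $1/4$. So one of them, $J$, contains $k_J\le4|\Lambda|F(J)$ jump points. Cut $J$ into $D+2$ half-open intervals of equal $F$-mass
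\[
s_*=F(J)/(D+2)\ge4\varepsilon_n.
\]
Let the $l$th interval contain $k_l$ jump points, with total jump $s_l$. On $\mathcal A$ we have $|s_l-s_*|\le2\varepsilon_n$, so we may assume that all $k_l\ge1$.

Write $dF^L=s_l\omega_l$ on the $l$th interval, where $\omega_l$ is a probability measure. Condition further on the $\omega_l$ and on the jumps outside $J$. The density of $s=(s_l)$ is proportional to $\prod_ls_l^{k_l-1}$ times \eqref{eq:jumps}. Choose $u\in\mathbb R^{D+2}$ with $\|u\|_\infty=1$ and $T_J(\sum_lu_l\omega_l)=0$. In particular $\sum_lu_l=0$.

Take a point $s$ in $\mathcal A$, and let $\varphi(\tau)$ be the density at $s+\tau u$. Put $\tau_0=s_*/(4k_J^{1/2})$. For $|\tau|\le\tau_0$, Lemma~\ref{lem:kernel}(b) shows that \eqref{eq:jumps} changes by a factor $1+o(1)$. Since $s_l\ge s_*/2$,
\[
\frac{\varphi(\tau)\varphi(-\tau)}{\varphi(0)^2}\ge\{1-o(1)\}\Big(1-\frac1{4k_J}\Big)^{k_J}\ge\frac14 .
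\]
Thus $\varphi(\tau)+\varphi(-\tau)\ge\varphi(0)$, and $\int\varphi\ge\tau_0\varphi(0)$. On each line parallel to $u$, the conditional density is therefore at most $1/\tau_0$ at every point of $\mathcal A$. The values of $\tau$ that belong to $\mathcal A$ lie in an interval of length $4\varepsilon_n$. So $\mathcal A$ has probability at most $4\varepsilon_n/\tau_0$. This tends to zero, because
\[
\tau_0\ge cD^{-1}\{F(J)/|\Lambda|\}^{1/2}\ge cD^{-1}n^{-1/4}\bar m^{-1/2}.
\]
The last assertion follows because \eqref{eq:bvm} implies $\|F^L-F\|_\infty=O_p(n^{-1/2})$. \qed

\bigskip
\begin{center}{\LARGE\bf Supplementary Material}\end{center}

\section{Lemma~\ref{lem:cell} and its proof}

Let $m\le n^{3/2}$, and let $J\subset[0,1]$ be an interval of length $h\ge n^{-2}$. Let $\Pi_J$ be the law of $\mu|_J$ under $\Pi$. Put
\[
V_J(d\mu)=e^{|\mu|+mh}\,\Pi_J(d\mu),\qquad\cS(g)=2\sqrt m\int_J\sqrt g .
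\]

\begin{lemma}\label{lem:cell}
{\rm(a)} To each finite measure $\mu$ on $J$ one can measurably assign a positive density $g_\mu$ with $T_Jg_\mu=T_J(\mu+\lambda_J)$, such that
\[
\int_{|\mu|\le n^3}e^{-\cS(g_\mu)}\,V_J(d\mu)\le e^{CD^2}.
\]
{\rm(b)} For every positive function $g$ on $J$ with $\int g\le n^3$,
\[
V_J\{\|T_J\mu-T_Jg\|_\infty\le e^{-D}\}\ge e^{\cS(g)-CD^2}.
\]
\end{lemma}

\begin{proof}
Let $\cP$ be the cone of polynomials of degree at most $D$ that are nonnegative on $J$.

(a) For a finite measure $\xi\ge\lambda_J/2$ define
\[
\cS^*(\xi)=\min_{\kappa\in\cP}\Big\{\xi(\kappa)+m\int_J\kappa^{-1}\Big\}.
\]
The minimum is attained, by coercivity and Fatou's lemma. The minimizer $\kappa$ is unique by strict convexity, and hence measurable in $T_J\xi$. It has no zero on the closure of $J$, since $\kappa^{-1}$ is integrable. So it is interior to $\cP$, and the first order condition reads $T_J(m\kappa^{-2})=T_J\xi$. Consequently $\cS^*(\xi)=2m\int\kappa^{-1}=\cS(m\kappa^{-2})$. Let $g_\mu=m\kappa^{-2}$ for $\xi=\mu+\lambda_J$.

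Expansion in Legendre polynomials shows that the coefficients of $q\in\cP$, in the basis defining $T_J$, have absolute sum at most $C^D\lambda_J(q)$. Cover $[0,n^3]^{D+1}$ by $e^{O(D^2)}$ cubes of side $C^{-D}/2$. Fix $\mu'$ with $|\mu'|\le n^3$, and let $\kappa$ be the minimizer for $\xi=\mu'+\lambda_J/2$. If $T_J\mu$ lies in the same cube as $T_J\mu'$, then $\mu(q)\le\xi(q)\le(\mu+\lambda_J)(q)$ for all $q\in\cP$. Therefore
\[
\cS(g_\mu)\ge\cS^*(\xi)\ge\mu(\kappa)+m\int\kappa^{-1}.
\]
The Poisson exponential formula gives
\[
\int e^{-\mu(\kappa)}\,V_J(d\mu)=\exp\int_J(m\kappa^{-1}-\log\kappa).
\]
So the cube contributes at most $\exp(-\int_J\log\kappa)$. By Jensen's inequality and $m\int\kappa^{-2}=|\xi|$, this is at most $\{|\xi|/(mh)\}^{h/2}\le n^C$. Sum over the cubes.

(b) Splitting the intensity into its two terms writes $V_J$ as a convolution. The first factor is the image of $\sum_k(m^k/k!)\prod_{j\le k}dr_j\,da_j$ under the map to $\sum_ja_j\delta_{r_j}$. The second is a tilted gamma process. It gives mass $\eta^h/\Gamma(h+1)\ge\eta$ to $\{|\mu|\le\eta\}$, where we take $\eta=e^{-2D}$.

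Let $k=\lfloor\cS(g)/2\rfloor\le n^3$. The set $\cK=\{q\in\cP:\int qg=1\}$ is compact and convex, of dimension $D$. We first show that
\begin{equation}\label{eq:vol}
\operatorname{vol}\Big\{(r_j,a_j)_{j\le k}:\sum_ja_jq(r_j)\le1\ \ \forall q\in\cK\Big\}
\ge e^{-CD^2}\Big(\frac ek\Big)^k\Big(\int\sqrt g\Big)^{2k}.
\end{equation}
For $k=0$, read the volume and the powers as one. Suppose $k\ge1$.

Given $r=(r_j)$, let $q^*$ maximize $\prod_jq(r_j)$ over $\cK$, with maximum $\Psi(r)>0$. We use a shrinking argument familiar from universal portfolios \cite{BK}. On the set $(kq^*+\cK)/(k+1)$ the product is at least $\Psi(r)/e$. So $\Psi(r)$ is at most $e(k+1)^D$ times the average of the product over $\cK$. Integrating gives $\int\Psi(r)\prod_jg(r_j)\,dr\le e(k+1)^D$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CS}
\int_{J^k}\frac{dr}{\Psi(r)}\ge\frac{(\int\sqrt g)^{2k}}{e(k+1)^D}.
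\end{equation}

Keep $r$ fixed. Optimality of $q^*$ gives $\sum_jq(r_j)/q^*(r_j)\le k$ for $q\in\cK$. Let $y_j$ be independent standard exponential variables, and consider the random linear functional
\[
\Xi(q)=\sum_j(y_j-1)\frac{q(r_j)}{q^*(r_j)},\qquad\|\Xi\|=\max_{q\in\cK}|\Xi(q)|.
\]
Then $E\|\Xi\|\le k^2$, so $\|\Xi\|\le2k^2$ with probability at least $1/2$. On its linear span, of dimension $d\le D+1$, the vector $\Xi$ has a log-concave density $\pi$ with mean zero. Fradelizi's inequality \cite{Fra} states that every such density satisfies $\pi(0)\ge e^{-d}\sup\pi$. Hence $\pi(sz)\ge\min\{\pi(0),\pi(z)\}\ge e^{-d}\pi(z)$ for $0\le s\le1$. A change of scale shows that $\|\Xi\|\le1$ with probability at least $(2ek^2)^{-D-1}/2$.

On this event $\sum_jy_j\ge k-1$, as we see by taking $q=q^*$. So the corresponding set of $y$ has volume at least $e^{k-CD^2}$. Each such $y$ gives weights $a_j=y_j/\{(k+1)q^*(r_j)\}$ that satisfy the constraint in \eqref{eq:vol}. These weights fill a volume of at least $e^{-CD^2}(e/k)^k/\Psi(r)$. With \eqref{eq:CS}, this proves \eqref{eq:vol}.

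For a configuration in \eqref{eq:vol}, the functional $q\mapsto\int qg-\sum_ja_jq(r_j)$ is nonnegative on $\cP$. By separation and Carath\'eodory's theorem, it is represented by $D+1$ atoms in the closure of $J$, with nonnegative weights of sum at most $n^3$. Move each of these atoms by at most $\eta h$, increase its weight by at most $\eta$, and add a gamma part of mass at most $\eta$. All moments of the total measure are then within $(Dn^3+D+2)\eta\le e^{-D}$ of $T_Jg$. By Fubini's theorem, the measure in (b) is at least
\[
\frac{m^{k+D+1}}{(k+D+1)!}\,e^{-CD^2}\Big(\frac ek\Big)^k\Big(\int\sqrt g\Big)^{2k}(\eta^2h)^{D+1}\eta .
\]
Since $m^k(\int\sqrt g)^{2k}\ge k^{2k}$ and $(k+D+1)!\le(k/e)^ke^{CD^2}$, this is at least $e^{2k-CD^2}$. Finally, $2k\ge\cS(g)-2$.
\end{proof}

\section{Lemma~\ref{lem:pos} and its proof}

\begin{lemma}\label{lem:pos}
In the setting of Section~\ref{sec:smooth}, let $\sigma\ge D^7$ and let $v$ be as in \eqref{eq:v}. Let $\nu$ be a positive measure and $\xi$ a signed measure, with $|\nu|,|\xi|\le n^3$ and $\nu_x\ge n^{-3}$ on $\cX$. Then
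\[
\sum_{x\in\cX}\frac{(v\xi)_x\,\xi_x}{\nu_x}\ge-Ce^{-cD}.
\]
\end{lemma}

\begin{proof}
We omit negligible additive errors. Let $k=\lfloor\sigma/D\rfloor$. Fix $x\in\cX$, and put
\[
p=x/m,\qquad O=\{r:|r-p|\le Dh\}\subset\Omega,\qquad s(r)=k(\logit r-\logit p).
\]
Then $|s|\le2$ on $O$. For $|j|\le k$,
\[
b_{x+j}(r)=c_je^{js(r)/k}b_x(r),\qquad c_j=b_{x+j}(p)/b_x(p)\in[1/2,1].
\]
The lower bound on $c_j$ holds because $x,m-x\ge\sigma^2/2$, which gives $c_j\ge1-Cj^2/\sigma^2$. By \eqref{eq:tail}, all these $b_{x+j}$ are negligible off $O$. In particular,
\begin{equation}\label{eq:harnack}
\nu_{x+j}\le C\nu_x\qquad(|j|\le k).
\end{equation}

Let
\[
A_l=\int_Os^lb_x\,d\xi,\qquad q(z)=\sum_{l=0}^D\frac{A_lz^l}{l!},\qquad\bar\xi_x^2=\frac1k\sum_{|j|\le k}\xi_{x+j}^2 .
\]
On $[-1,1]$, $q(z)$ differs negligibly from $\int_Oe^{zs}b_x\,d\xi$. Hence $|q(j/k)|\le2|\xi_{x+j}|$. Let $\|\cdot\|$ be the supremum norm on $[-1,1]$. Markov's inequality for polynomials gives $\|q'\|\le D^2\|q\|$. So $|q|\ge\|q\|/2$ on an interval of length $1/(2D^2)$, which contains at least $k/(4D^2)$ of the points $j/k$. It follows that $\|q\|\le CD\bar\xi_x$. Iterating Markov's inequality,
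\[
|A_l|=|q^{(l)}(0)|\le CD^{2l+1}\bar\xi_x\qquad(l\le D).
\]

On $O$ we have $v=\sech(a+\eta s)$, where $\sech a=v(p)$ and $\eta=\sigma/(kD^5)\le2D^{-4}$. For complex $|z|\le1$, $|\sech(a+z)|\le C\sech a$. By Cauchy's estimate, the coefficient of $s^l$ in $v$ is at most $Cv(p)\eta^l$ in absolute value. The terms with $l>D$ are negligible. Therefore
\[
|(v\xi)_x-v(p)\xi_x|\le Cv(p)\sum_{l=1}^D\eta^l|A_l|\le CD^{-1}v(p)\bar\xi_x ,
\]
and so
\begin{equation}\label{eq:comm}
(v\xi)_x\xi_x\ge v(x/m)\{\xi_x^2-CD^{-1}(\xi_x^2+\bar\xi_x^2)\}.
\end{equation}

For $x\in\cX$ and $|y-x|\le k$ we have $v(x/m)\le Cv(y/m)$. If moreover $y\notin\cX$, then $v(x/m)$ is negligible. With \eqref{eq:harnack}, this gives
\[
\sum_{x\in\cX}v(x/m)\frac{\bar\xi_x^2}{\nu_x}\le C\sum_{y\in\cX}v(y/m)\frac{\xi_y^2}{\nu_y}.
\]
Divide \eqref{eq:comm} by $\nu_x$ and sum over $\cX$. The result is at least $(1-C/D)\sum_{x\in\cX}v(x/m)\xi_x^2/\nu_x\ge0$.
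\end{proof}

\end{document}
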